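# Nonlinear Granger Causality Discovery under Arbitrary Hidden Confounding: A Pairwise Test and the Exact Sample-Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Granger causality has a causal interpretation only if the relevant time series are all observed. We show that this requirement can be replaced by a lower bound $\sigma$ on the standard deviation of a Gaussian innovation private to the candidate cause. We introduce a test that uses two series alone and has finite-sample validity under any number of hidden variables, acting in any way. For almost every stable nonlinear autoregression with Gaussian process mechanisms, the test recovers all lagged and contemporaneous ancestor relations among the observed series. We then determine the statistical cost of this robustness. If an edge has a squared-exponential Gaussian process component with amplitude $\tau$ and lengthscale $\ell$, the test detects it from $\tau^{-2\kappa+o(1)}$ observations, where
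$$\kappa=\min_{j\in\mathbb N,\ j>\lambda}\frac{j^2}{j-\lambda},\qquad \lambda=\frac{\ell^2}{2\sigma^2}.$$
No valid test achieves a smaller exponent for all systems. For Matérn mechanisms, $\tau^{-2}$ observations suffice up to logarithmic factors.

## 1 Introduction

Granger causality (GC) asks whether the past of one time series helps to predict another once all other information has been used [1]. Kernel methods extend GC to nonlinear systems [2]. Recently, Murphy and Benavoli [3] modelled each mechanism by a Gaussian process (GP) with additive Gaussian noise and selected edges from the fitted lengthscales. They also proposed an algorithm for contemporaneous edges. Their analysis assumes faithfulness, the absence of contemporaneous colliders, and causal sufficiency, meaning that there are no hidden confounders.

Causal sufficiency is the hardest of these assumptions to defend. A hidden series that drives two observed series makes one predictive of the other. Even a well-calibrated test of predictive non-causality [4, 5] will then report an edge.

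Existing remedies either use conditional independences or restrict the hidden variables; see [6] for a survey. Methods of the first kind [7, 8] cannot decide a link when the observed law has no conditional independences. Those of the second kind cover linear non-Gaussian systems [9, 10], nonlinear systems with jointly Gaussian additive errors [11], and discrete confounders with piecewise affine mechanisms [12]. Others require additive mechanisms and suitable graph patterns [13, 14], or conditions on heavy tails [15]. To our knowledge, no previous result covers nonlinear systems with feedback and hidden series that interact freely with the observed ones, or gives the sample size needed in that setting.

Our first contribution is a test whose level is guaranteed at every sample size, with no restriction on the hidden variables and no stationarity assumption. It compares the joint characteristic function of two variables with a Gaussian envelope. The test is presented in Section 2.

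Our second contribution is to show that this single constraint is generically complete. Add a GP draw, however small, to each mechanism of any stable nonlinear autoregression. With probability one, the constraint then fails for exactly those pairs that are joined by a directed path. This result is given in Section 3.

Our third and main contribution is the exact exponent of the sample size needed to distinguish a weak nonlinear edge from every explanation by hidden variables. The exponent depends only on the ratio of the GP lengthscale to the innovation scale, and it has infinitely many phase transitions. Our test attains it without knowing the lengthscale, the amplitude or the rest of the system. These results are stated in Section 4. All proofs are in the supplementary material.

Several ideas are borrowed. Testing a latent-variable model through an inequality follows Pearl [16]. Gaussian factors of a distribution play a classical role in identification [17, 18], and the decay of the empirical characteristic function is used to estimate noise levels in deconvolution [19]. Almost-sure identification is in the spirit of [20]. Perturbing an arbitrary instance at random is the method of smoothed analysis [21].

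### 1.1 Granger Causality with Hidden Series

We consider $n_t$ time series with lag order $m\ge0$, following the structural model used in [3]:
$$X_{c,t}=f_c\big(\mathcal P(X_{c,t})\big)+\sigma_c\,\epsilon_{c,t},\qquad c=1,\dots,n_t. \tag{1}$$
Here $\sigma_c>0$, the $\epsilon_{c,t}$ are independent standard normal variables, and the $f_c$ are measurable. The parents $\mathcal P(X_{c,t})$ lie at times $t-m,\dots,t$. The graph is invariant under time shifts, and its contemporaneous part is acyclic. We refer to the variables $X_{c,t}$ as *nodes*.

Only some of the series are observed. The hidden series may be confounders or mediators, may be affected by the observed series, and may enter the $f_c$ non-additively. Their number is unknown.

We call $f=(f_c)$ *stable* if there are weights $\beta_c>0$ and constants $K<\infty$ and $\rho\in(0,1)$ such that
$$|f_c(x)|\le\beta_c\,(K+\rho\|x\|)\quad\text{for all }c\text{ and }x,\qquad \|x\|=\max_{a,t}|x_{a,t}|/\beta_a. \tag{2}$$
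This allows linear autocorrelation and feedback, and it requires no smoothness. A stable system has a unique stationary law (Lemma 1), under which our power results are stated. For two nodes $V$ and $Y$ we write
$$\varphi_{V,Y}(\omega,\xi)=\mathbb E\,e^{\mathrm i(\omega V+\xi Y)}.$$

### 1.2 Gaussian Process Mechanisms

As in [3], we use the squared-exponential (SE) kernel with one lengthscale per input,
$$g\sim GP(0,k_{SE}),\qquad k_{SE}(x,x')=\exp\Big(-\sum_i\frac{(x_i-x_i')^2}{2\ell_i^2}\Big). \tag{3}$$
We study mechanisms $f_c=f_c^0+\tau g$, where $f^0$ is an arbitrary fixed stable *base system* and $\tau>0$ is the amplitude. Taking $f^0=0$ gives the usual GP prior. The function $g$ is drawn once, and the time series is then generated from $f$.

## 2 A constraint-based test under hidden confounding

### 2.1 The constraint

The test is valid in a much larger class of models than (1).

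**Assumption 1.** The observed and hidden variables form an acyclic structural causal model with no edge pointing backwards in time. The driver series $a$ satisfies $X_{a,t}=M_t+\sigma N_t$. The variable $N_t$ is standard normal, is independent of all other exogenous variables and initial values, and enters no other equation. The term $M_t$ is any function of the parents of $X_{a,t}$ and of the other exogenous variables.

All other equations are unrestricted and may vary with time. Model (1) satisfies Assumption 1 for every $\sigma\le\sigma_a$, since surplus noise can be absorbed into $M_t$. Additional non-Gaussian noise can be absorbed in the same way. Some private noise has to be assumed, because otherwise every observed series could be a copy of a hidden one.

**Proposition 1.** *Under Assumption 1, let $V=X_{a,t-s}$ and $Y=X_{b,t}$ be distinct nodes with no directed path from $V$ to $Y$. Then*
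$$|\varphi_{V,Y}(\omega,\xi)|\le e^{-\sigma^2\omega^2/2}\qquad\text{for all }\omega,\xi\in\mathbb R. \tag{4}$$

Up to normalisation, the envelope in (4) is the spectral density of an SE kernel with lengthscale $\sigma$. Confounding can therefore create only those dependences that are smooth at the scale of the driver's innovation.

### 2.2 The test

**Algorithm 1: Pairwise envelope test**

*Require:* series $a$ and $b$ at times $1,\dots,n$; a lag $s\ge0$, with $s\ge1$ if $a=b$; the bound $\sigma$; a level $\alpha$. We take $n\ge s+2$.

1. Set $n'=\lfloor n/(s+1)\rfloor$ and $t_i=i(s+1)$ for $i=1,\dots,n'$.
2. Set $\Gamma=\{(p,\,p'/q):\ p,p',q\in\{1,\dots,\lceil\log n\rceil\}\}$.
3. For each $(\omega,\xi)\in\Gamma$, compute
$$\hat\varphi(\omega,\xi)=\frac1{n'}\sum_{i=1}^{n'}\exp\{\mathrm i(\omega X_{a,t_i-s}+\xi X_{b,t_i})\}.$$
4. Report that $a$ causes $b$ at lag $s$ if, for some $(\omega,\xi)\in\Gamma$,
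$$|\hat\varphi(\omega,\xi)|>e^{-\sigma^2\omega^2/2}+z_n,\qquad z_n=2\sqrt{\log(4|\Gamma|/\alpha)/n'}.$$

The algorithm takes $O(n\log^3 n)$ operations. It fits no regression and conditions on no other series.

**Theorem 1.** *Suppose that Assumption 1 holds and that, for every $t$, there is no directed path from $X_{a,t-s}$ to $X_{b,t}$. Then, for every $n$, Algorithm 1 reports a causal relation with probability at most $\alpha$.*

## 3 Lagged and contemporaneous causal identification

A true edge need not violate (4). For example, a nondegenerate Gaussian pair satisfies (4) in both directions when $\sigma$ is small. Draws from (3) are also extremely smooth, so it is not evident that they violate (4) when their lengthscales exceed $\sigma$. The next theorem shows that they do.

**Theorem 2.** *Let $f^0$ be stable. For every $c$, let $f_c=f_c^0+\tau_cg_c$, where $\tau_c>0$ and the $g_c$ are independent draws from (3) on the parents of series $c$, with arbitrary lengthscales. Almost surely, $f$ is stable and the following statements are equivalent for all distinct nodes $V$ and $Y$.*

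*(i) $V$ is an ancestor of $Y$.*

*(ii) For every $\sigma>0$, inequality (4) fails at some positive integer $\omega$ and positive rational $\xi$.*

Thus the law of the pair $(V,Y)$ determines whether $V$ causes $Y$. If it does, no model satisfying Assumption 1 can reproduce that law without a path from $V$ to $Y$, whatever its hidden variables and however small its $\sigma$.

**Corollary 1.** *In the setting of Theorem 2, run Algorithm 1 with $\alpha=1/n$ and any $0<\sigma\le\min_c\sigma_c$, on all ordered pairs of observed series and all lags up to a fixed maximum. For almost every $f$, with probability tending to one, the output is exactly the ancestor relation among the observed nodes at those lags.*

In particular, every contemporaneous edge between observed series is oriented correctly, including edges that belong to colliders or whose endpoints share a hidden parent. If $m=1$ and there are no contemporaneous edges, ancestors at lag one are parents. The output at lag one is then the GC graph of the *complete* system, restricted to the observed series.

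## 4 Results on the sample size

### 4.1 Squared-exponential mechanisms

For $\lambda>0$, define
$$\kappa(\lambda)=\min_{j\in\mathbb N,\ j>\lambda}\frac{j^2}{j-\lambda}. \tag{5}$$
Let $V=X_{a,t-s}$ be a parent of $Y=X_{b,t}$, and let $S$ be a vector of parents of $Y$ that includes $V$. We perturb a single mechanism of the base system:
$$f_b=f_b^0+\tau g(S),\qquad f_c=f_c^0\quad(c\ne b). \tag{6}$$
The base mechanism $f_b^0$ may ignore $V$, in which case $\tau$ is the strength of the edge. It may also depend on $V$ in a way that confounding could imitate, for instance linearly. By *power* we mean the probability of reporting the relation, taken over both $g$ and the data.

**Theorem 3.** *Let $g$ follow (3), with lengthscale $\ell$ in the coordinate $V$. Fix $\sigma>0$, $\alpha\in(0,1)$ and $\varepsilon>0$, and put $\kappa=\kappa(\ell^2/(2\sigma^2))$.*

*(a) For every stable base system with $\sigma_a\ge\sigma$, the power of Algorithm 1 tends to one as $\tau\to0$, provided that*
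$$n\ge\tau^{-2\kappa-\varepsilon}.$$

*(b) There is a stable linear base system with two observed series, two hidden series and all $\sigma_c=\sigma$, for which the following holds with $S=V$. Consider any test that has level $\alpha$ over the stable systems (1) with two hidden series, all $\sigma_c=\sigma$, and no path from $V$ to $Y$. Its power is at most $\alpha+o(1)$ as $\tau\to0$, provided that*
$$n\le\tau^{-2\kappa+\varepsilon}.$$
*This remains true if the test is given $f^0$, $\tau$ and $g$.*

The following calculation explains (5). At frequency $k$, the function $\tau g$ has a component $\theta\cos(kV)$ with $\theta\approx\tau e^{-\ell^2k^2/4}$. This component multiplies $e^{\mathrm i\xi Y}$ by $e^{\mathrm i\xi\theta\cos(kV)}$, whose $j$th harmonic has frequency $jk$ and size of order
$$\theta^j\approx\tau^je^{-j\ell^2k^2/4}.$$
The envelope at that frequency is $e^{-j^2\sigma^2k^2/2}$. The first exponent is linear in $j$ and the second is quadratic, so every harmonic with $j>\lambda$ crosses the envelope as $k$ grows. It does so at height $\tau^{j^2/(j-\lambda)}$, and the best harmonic gives (5).

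The proof of (a) shows that hidden variables and feedback are unlikely to cancel this harmonic. The proof of (b) constructs a confounder that imitates all frequencies below the first crossing.

The optimal harmonic changes from $j$ to $j+1$ at $\lambda=j(j+1)/(2j+1)$. Also, $2\kappa\ge4\ell^2/\sigma^2$, with equality when $\ell^2/\sigma^2$ is an integer. Table 1 gives some values.

**Table 1.** The sample-size exponent.

| $\ell/\sigma$ | $\to0$ | $1/2$ | $1$ | $\sqrt2$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| Optimal harmonic $j$ | 1 | 1 | 1 | 2 | 4 | 9 |
| Exponent $2\kappa$ | $\to 2$ | $16/7$ | 4 | 8 | 16 | 36 |

In the system used for (b), detecting mere dependence between $V$ and $Y$ takes of order $\tau^{-2}$ observations. The factor $\kappa$ in the exponent is therefore the cost of establishing that this dependence is causal.

### 4.2 Rougher mechanisms

For mechanisms of finite smoothness, the cost is at most logarithmic.

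**Proposition 2.** *In (6), let $g$ be a centred stationary GP with continuous paths and spectral density at least $c(1+|\omega|)^{-p}$, for some $c,p>0$. For every stable base system with $\sigma_a\ge\sigma$ and every fixed $\alpha$, the power of Algorithm 1 tends to one as $\tau\to0$, provided that*
$$n\ge\tau^{-2}\{\log(1/\tau)\}^{p/2+1}.$$

This includes every Matérn kernel.

## 5 Conclusions

A private Gaussian innovation in the driver can take the place of causal sufficiency in nonlinear GC discovery. It yields a constraint that no hidden variable can break and that almost every GP mechanism does break. The ratio of the GP lengthscale to the innovation scale determines the exact exponent of the required sample size.

The results have limitations. The test needs a lower bound on the innovation scale, and the power results assume that there is no measurement error. The constants in those results depend on the system, although the exponent does not. Outside lag-one systems without contemporaneous edges, the method identifies ancestors rather than parents. Finally, Theorem 3(b) shows that weak edges with long lengthscales can be out of practical reach for any valid method. Future work may address the separation of direct edges from paths through observed mediators, and the empirical performance of the test, which we have not studied.

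## References

1. C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 1969.
2. D. Marinazzo, M. Pellicoro, S. Stramaglia. Kernel method for nonlinear Granger causality. *Physical Review Letters*, 2008.
3. F. Murphy, A. Benavoli. Constraint- and score-based nonlinear Granger causality discovery with kernels. arXiv:2601.09579, 2026.
4. Y. Tian, A. Waterbury, M.-C. Düker. RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007, 2026.
5. J. Shi, R. D. Shah. Conditional independence testing in time series. arXiv:2609.20772, 2026.
6. Y. Ni. Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.
7. D. Entner, P. O. Hoyer. On causal discovery from time series data using FCI. *PGM*, 2010.
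8. A. Gerhardus, J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020.
9. P. Geiger, K. Zhang, B. Schölkopf, M. Gong, D. Janzing. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.
10. S. Salehkaleybar, A. Ghassami, N. Kiyavash, K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
11. C. Li, X. Shen, W. Pan. Nonlinear causal discovery with confounders. *JASA*, 2024.
12. P. Burauel, F. Eberhardt, M. Besserve. Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647, 2024.
13. T. N. Maeda, S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.
14. T. Pham, T. N. Maeda, S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026. arXiv:2502.07646.
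15. J. Bodik, O. C. Pasche. Granger causality in extremes. Preprint, 2024.
16. J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.
17. O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.
18. S. M. Schennach, Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 2013.
19. C. Butucea, C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 2005.
20. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
21. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
22. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
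23. A. W. van der Vaart, J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* 3, 2008.
24. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
25. A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 1999.

## Supplementary Material

### Proof of Proposition 1 and Theorem 1

Write $V=M+\sigma N$, and let $\mathcal G$ be generated by the variables at times before $t-s$. Since $Y$ is not a descendant of $V$, the variable $N$ is independent of $(M,Y,\mathcal G)$. Hence
$$\mathbb E\big[e^{\mathrm i(\omega V+\xi Y)}\mid\mathcal G\big]=e^{-\sigma^2\omega^2/2}\;\mathbb E\big[e^{\mathrm i(\omega M+\xi Y)}\mid\mathcal G\big]. \tag{7}$$
Taking expectations proves Proposition 1.

In Algorithm 1 we have $t_{i-1}<t_i-s$. By (7), the conditional mean of each summand of $\hat\varphi(\omega,\xi)$, given the earlier summands, has modulus at most $e^{-\sigma^2\omega^2/2}$. Subtract these conditional means. The real and imaginary parts of each summand lie in $[-1,1]$. By the Azuma–Hoeffding inequality, each part of the centred average exceeds $z_n/\sqrt2$ in absolute value with probability at most $2e^{-n'z_n^2/4}$. A union bound over the two parts and over $\Gamma$ gives $4|\Gamma|e^{-n'z_n^2/4}=\alpha$. ∎

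### Preliminary lemmas

**Standard results.** We use three published results.

- **Harris' theorem [22].** Let $Q$ be a Markov kernel and $\Lambda\ge1$ a function with $Q\Lambda\le\gamma_0\Lambda+K_0$, where $\gamma_0<1$. Suppose that $Q(z,\cdot)\ge\alpha_0\nu_0$ on $\{\Lambda\le R_0\}$, for a probability measure $\nu_0$, some $\alpha_0>0$ and some $R_0>2K_0/(1-\gamma_0)$. Then $Q$ has a unique invariant law. It also strictly contracts differences of probability measures in a norm equivalent to $\|\nu\|_\Lambda=\int\Lambda\,d|\nu|$. All constants depend only on $\gamma_0,K_0,\alpha_0,R_0$.

- **Reproducing kernel Hilbert spaces [23].** If a centred stationary GP $g$ has a positive spectral density $\hat k$, the norm of its reproducing kernel Hilbert space satisfies $\|u\|_{\mathcal H}^2\propto\int|\hat u|^2/\hat k$. For every nonzero $u\in\mathcal H$ we can write $g=g^\perp+\zeta u/\|u\|_{\mathcal H}$, where $\zeta$ is standard normal and independent of $g^\perp$.

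- **Hypercontractivity [24, Chapter 5].** If $W$ belongs to the $L^2$ closure of the polynomials of degree at most $d$ in jointly Gaussian variables, then $\|W\|_p\le C_{p,d}\|W\|_2$ for every $p<\infty$.

**Conventions.** Fix the graph, the $\sigma_c$, and the constants $\beta_c,K,\rho$ in (2). Let $\mathcal F$ be the set of all $f$ satisfying (2). Constants below are uniform over $\mathcal F$, and $C$ may change from line to line.

A continuous stationary GP satisfies $|g(x)|=O(|x|^{1/2})$ almost surely as $|x|\to\infty$. Indeed, its supremum over a unit cube has all moments, so the Borel–Cantelli lemma applies. Consequently $f^0+\tau g$ is almost surely stable. More precisely, replace the constant $\rho$ of $f^0$ by $(1+\rho)/2$. Then $f^0+\tau g$ satisfies (2) with an almost surely finite $K$, which can be chosen uniformly over $\tau\le1$.

Let $Z_t=(X_t,\dots,X_{t-m})$, and let $P$ be its transition kernel. We may increase $m$, so that any two given nodes belong to one state vector. For a series $c$, a measurable function $u$ of its parents with $|u|\le1$, and $\theta\in\mathbb C$, put
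$$L_{\theta,t}=\exp\Big(\frac{\theta U_t\epsilon_{c,t}}{\sigma_c}-\frac{\theta^2U_t^2}{2\sigma_c^2}\Big),\qquad U_t=u(\mathcal P(X_{c,t})),$$
and define
$$P_\theta h(z)=\mathbb E[h(Z_t)L_{\theta,t}\mid Z_{t-1}=z].$$
Since $\epsilon_{c,t}$ is independent of $(U_t,Z_{t-1})$, we have $P_\theta1=1$. For real $\theta$, $P_\theta$ is the kernel of the system in which $f_c$ is replaced by $f_c+\theta u$. We denote that system by $f+\theta u$. It is stable for every real $\theta$.

**Lemma 1.** *There are a function $\Lambda\ge1$, comparable to $1+|z|$, and constants $C,r>0$ and $\gamma<1$ such that the following holds for all $f\in\mathcal F$ and all $u$ as above.*

*(a) $P$ has a unique stationary law $\pi$, and $\int\Lambda\,d\pi\le C$. Under $\pi$, the average of $h(Z_t)$ over any $n'$ distinct times has variance at most $C/n'$ whenever $|h|\le1$.*

*(b) For $|\theta|\le r$, there is a complex measure $\pi_\theta$ with $\|\pi P_\theta^T-\pi_\theta\|_\Lambda\le C\gamma^T$ for all $T\ge0$. For real $\theta$, it is the stationary law of $f+\theta u$.*

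*Proof.* Apply (2), and distinguish whether or not $\max_{0\le i\le m}\|X_{t-i}\|$ is attained at $i=0$. In both cases,
$$\|X_t\|\le\rho\max_{1\le i\le m}\|X_{t-i}\|+C(1+|\epsilon_t|).$$
Set $\varrho=\rho^{1/(m+1)}$ and $\Lambda(Z_t)=1+\max_{0\le i\le m}\varrho^i\|X_{t-i}\|$. Then
$$\Lambda(Z_t)\le\varrho\,\Lambda(Z_{t-1})+C(1+|\epsilon_t|). \tag{8}$$

The kernel $P^{m+1}$ has a density that is a product of Gaussian densities. By (2), it is bounded below, uniformly over $\mathcal F$, when the initial and final states lie in bounded sets. Harris' theorem therefore applies to $P^{m+1}$. It gives $\pi$ and, for some $\gamma_1<1$,
$$\|\nu P^T\|_\Lambda\le C\gamma_1^T\|\nu\|_\Lambda \tag{9}$$
for all complex measures $\nu$ of total mass zero. The moment bound follows from (8). Applying (9) to $d\nu=(\bar h-\int\bar h\,d\pi)\,d\pi$ shows that covariances decay geometrically. This proves (a).

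For $|\theta|\le1$ we have $|L_{\theta,t}-1|\le C|\theta|e^{C|\epsilon_{c,t}|}$. Together with (8), this gives
$$\|\nu(P_\theta-P)\|_\Lambda\le C|\theta|\,\|\nu\|_\Lambda\quad\text{for every }\nu.$$
Choose $T_0$ so that the factor in (9) is at most $1/4$. For small $r$ and $|\theta|\le r$, the operator $P_\theta^{T_0}$ then contracts measures of mass zero by the factor $1/2$. Since $P_\theta$ preserves mass, the increments
$$\pi P_\theta^{T+1}-\pi P_\theta^T=\pi(P_\theta-P)P_\theta^T$$
decay geometrically. The limit $\pi_\theta$ is invariant under $P_\theta$, which proves (b). ∎

**Setting for Lemmas 2 and 3.** Fix an edge $V\to X_{c,t_0}$ and a vector $S$ of parents of $X_{c,t_0}$ that includes $V$. Fix a node $Y$ at time $t_0$ or later, possibly $X_{c,t_0}$ itself. Write $\epsilon=\epsilon_{c,t_0}$, and write $\varphi_f$ for $\varphi_{V,Y}$ under the stationary law of $f$.

Fix also an integer $j\ge1$, a real number $\xi$, a centre $x_0$ and a width $R$. With $x_V$ denoting the coordinate that corresponds to $V$, define
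$$w(x)=e^{-|x-x_0|^2/(2R^2)},\qquad u_k(x)=w(x)\cos(kx_V),$$
$$\mu(f)=(2\sigma_c)^{-j}\;\mathbb E_f\big[w(S)^j\,\mathrm{He}_j(\epsilon)\,e^{\mathrm i\xi Y}\big].$$
The Hermite polynomials $\mathrm{He}_j$ are defined by $e^{xy-x^2/2}=\sum_jx^j\mathrm{He}_j(y)/j!$. Constants may depend on these fixed objects, but not on $f$ or $k$.

The next lemma isolates the $j$th harmonic. The perturbation acts at every time step, and so changes the stationary law. At almost all frequencies, however, only its action at time $t_0$ contributes appreciably to the $j$th derivative.

**Lemma 2.** *For $f\in\mathcal F$ and $k\in\mathbb N$, the function*
$$\Phi_{f,k}(\theta)=\varphi_{f+\theta u_k}(jk,\xi)$$
*extends holomorphically to $|\theta|<r$, where it is bounded by $C$. For every $\delta>0$ there is an integer $N$ such that, for each $f\in\mathcal F$,*
$$|\Phi_{f,k}^{(j)}(0)-\mu(f)|\le\delta/2$$
*for all but at most $N$ values of $k$.*

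*Proof.* Let $I$ consist of the $T$ consecutive times ending at the time of $Y$, with $T$ large enough that $t_0\in I$. Integrating $e^{\mathrm i(jkV+\xi Y)}$ against $\pi P_\theta^T$ gives the entire function
$$\Phi_T(\theta)=\mathbb E_f\Big[e^{\mathrm i(jkV+\xi Y)}\prod_{t\in I}L_{\theta,t}\Big].$$
By Lemma 1(b), $\Phi_T$ converges geometrically on $|\theta|\le r$, uniformly in $f$ and $k$. The limit is bounded by $C$ and equals $\Phi_{f,k}$ for real $\theta$. This proves the first claim. By Cauchy's estimate, we can fix $T$, independently of $f$ and $k$, so that
$$|\Phi_{f,k}^{(j)}(0)-\Phi_T^{(j)}(0)|\le\delta/4.$$

Let $S_t$ and $V_t$ be the time shifts of $S$ and $V$ that enter the equation for $X_{c,t}$. Thus $V_{t_0}=V$. The Hermite expansion of the factors $L_{\theta,t}$ gives
$$\Phi_T^{(j)}(0)=\frac{j!}{\sigma_c^{\,j}}\sum_{d}\mathbb E_f\Big[e^{\mathrm i(jkV+\xi Y)}\prod_{t\in I}\frac{w(S_t)^{d_t}\cos^{d_t}(kV_t)\,\mathrm{He}_{d_t}(\epsilon_{c,t})}{d_t!}\Big],$$
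where the sum is over nonnegative integers $(d_t)_{t\in I}$ with total $j$.

Expand the cosines into exponentials. We obtain a fixed finite number of terms of the form $\mathbb E_f[\Psi e^{\mathrm ikW}]$. In each term, $\Psi$ does not depend on $k$, $\mathbb E_f|\Psi|^2\le C$, and
$$W=jV_{t_0}+\sum_{t\in I}l_tV_t,\qquad l_t\in\mathbb Z,\quad |l_t|\le d_t.$$
The coefficients in $W$ all vanish only when $d_{t_0}=j$ and $l_{t_0}=-j$. That term equals $\mu(f)$.

In every other term, $W$ is a nonzero integer combination of values of one series at distinct times. The latest value with a nonzero coefficient contains a Gaussian innovation that is independent of the rest of $W$. Therefore $W$ modulo $2\pi$ has a density $p_W\le C$. The numbers $\mathbb E_f[\Psi e^{\mathrm ikW}]$ are, up to normalisation, the Fourier coefficients of $p_W(x)\,\mathbb E_f[\Psi\mid W\bmod2\pi=x]$. Parseval's identity gives
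$$\sum_{k\in\mathbb Z}\big|\mathbb E_f[\Psi e^{\mathrm ikW}]\big|^2\le2\pi\,(\sup p_W)\,\mathbb E_f|\Psi|^2\le C.$$
Hence $\sum_k|\Phi_T^{(j)}(0)-\mu(f)|^2\le C$. At most $16C/\delta^2$ of these differences exceed $\delta/4$. ∎

**Lemma 3.** *Let $f$ be random and almost surely stable, with $f_c=f_c^0+\tau g(S)$ and the other mechanisms independent of $g$. Suppose that every $u_k$ belongs to the space $\mathcal H$ of the centred stationary GP $g$. Fix $\delta>0$, and take $N$ from Lemma 2. For $k_1\in\mathbb N$, let $\mathcal K=\{k_1,\dots,k_1+N\}$. Then, for every $\eta>0$,*
$$\Pr\Big(f\in\mathcal F,\ |\mu(f)|\ge\delta,\ \max_{k\in\mathcal K}|\varphi_f(jk,\xi)|\le\eta\Big)\le C\eta^{1/j}\Big(1+\tau^{-1}\max_{k\in\mathcal K}\|u_k\|_{\mathcal H}\Big),$$
*where $C$ does not depend on $k_1$, $\eta$ or $\tau$.*

*Proof.* On the event in question, Lemma 2 gives some $k\in\mathcal K$ with $|\Phi_{f,k}^{(j)}(0)|\ge\delta/2$. By a union bound, it suffices to treat a fixed $k$.

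Write $g=g^\perp+\zeta u_k/\|u_k\|_{\mathcal H}$, and condition on $g^\perp$ and on the other mechanisms. Then $f=f^\perp+\theta u_k$, where $f^\perp$ is fixed and stable, and $\theta$ is centred normal with standard deviation $\tau/\|u_k\|_{\mathcal H}$. For real $\theta$, put $\Phi(\theta)=\varphi_{f^\perp+\theta u_k}(jk,\xi)$. We must bound the probability of the set
$$B=\big\{\theta:\ f^\perp+\theta u_k\in\mathcal F,\ \ |\Phi^{(j)}(\theta)|\ge\delta/2,\ \ |\Phi(\theta)|\le\eta\big\}.$$

Let $\theta_0\in B$. Lemma 2, applied at $f^\perp+\theta_0u_k$, and Cauchy's estimate give $|\Phi^{(j+1)}|\le C$ within distance $r/2$ of $\theta_0$. Choose $z\in\mathbb C$ with $|z|=1$ and $z\Phi^{(j)}(\theta_0)>0$, and put $h=\mathrm{Re}(z\Phi)$. There is then a constant $r_1>0$ such that $h^{(j)}\ge\delta/4$ on $[\theta_0-r_1,\theta_0+r_1]$.

We now use the sublevel set argument of [25]. Suppose that the part of this interval where $|h|\le\eta$ has Lebesgue measure greater than $jy$. Then it contains $j+1$ points at mutual distance at least $y$. The divided difference of $h$ on these points is at least $\delta/(4\,j!)$ by the mean value theorem. It is also at most $(j+1)\eta/y^j$. Thus $y\le C\eta^{1/j}$.

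It follows that $B$ meets every interval of length $r_1$ in a set of measure at most $C\eta^{1/j}$. Partition $\mathbb R$ into such intervals. The suprema of the density of $\theta$ over these intervals sum to at most $C(1+\|u_k\|_{\mathcal H}/\tau)$, which completes the proof. ∎

**Norms of the perturbations.** Let $\mathbf e_V$ be the coordinate vector of $V$. Then
$$|\hat u_k(\omega)|^2\le C\big(e^{-R^2|\omega-k\mathbf e_V|^2}+e^{-R^2|\omega+k\mathbf e_V|^2}\big). \tag{10}$$
The spectral density of (3) is proportional to $\exp(-\sum_i\ell_i^2\omega_i^2/2)$. Take $R\ge\max_i\ell_i$, and let $\ell$ be the lengthscale of $V$. Completing the square gives
$$\|u_k\|_{\mathcal H}\le C\exp\Big(\frac{\ell^2k^2}{4-2\ell^2/R^2}\Big)\le Ce^{\ell^2k^2/2}. \tag{11}$$

### Proof of Theorem 2 and Corollary 1

Stability was shown above. If $V=X_{a,t}$ is not an ancestor of $Y$, Proposition 1 gives (4) with $\sigma=\sigma_a$. Thus (ii) implies (i).

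For the converse, say that a node is *active for $Y$* if its innovation is not independent of the pair formed by its parent vector and $Y$. The node $Y$ is active for itself. If $(V,Y)$ satisfies (ii), then $V$ is active for $Y$, since otherwise the calculation in (7) would give (4) with $\sigma=\sigma_a$.

There are countably many nodes. By induction backwards along a directed path, it therefore suffices to prove the following claim.

> For each edge $V\to X_{c,t_0}$ and each node $Y$ at time $t_0$ or later, almost surely, if $X_{c,t_0}$ is active for $Y$, then $(V,Y)$ satisfies (ii).

It is enough to verify (ii) for a fixed rational $\sigma>0$. Let $S$ be the full parent vector of $X_{c,t_0}$, let $\ell$ be the lengthscale of $V$ in $g_c$, and fix $R$ as in (11).

*Step 1: some harmonic has a nonzero coefficient.* Fix $f$ for which $X_{c,t_0}$ is active for $Y$. Since $\epsilon$ is independent of $S$, the variables $\epsilon$ and $Y$ are not conditionally independent given $S$. Hence, for some positive rational $\xi$, the function
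$$h(S,\epsilon)=\mathbb E_f[e^{\mathrm i\xi Y}\mid S,\epsilon]$$
is not almost surely a function of $S$ alone.

A bounded nonconstant function is not a polynomial, so it has infinitely many nonzero Hermite coefficients. There is therefore an integer $j>\ell^2/\sigma^2$ for which the complex measure
$$A\longmapsto\mathbb E_f\big[\mathbf 1\{S\in A\}\,\mathrm{He}_j(\epsilon)\,e^{\mathrm i\xi Y}\big]$$
is nonzero. As a function of the centre $x_0$, the quantity $\mu(f)$ is a nonzero multiple of the convolution of this measure with a Gaussian density. It is continuous, and it is not identically zero because the Fourier transform of a Gaussian has no zeros. Thus $\mu(f)\ne0$ for some $x_0$ with rational coordinates.

*Step 2: this harmonic crosses the envelope.* By Step 1, the event that $X_{c,t_0}$ is active is covered, up to a null set, by countably many events
$$E=\{f\in\mathcal F,\ |\mu(f)|\ge\delta\}.$$
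They are indexed by integers $K$ and $j>\ell^2/\sigma^2$, and by rational $\delta$, $\xi$ and $x_0$.

Fix one such event. If (4) holds at $(jk,\xi)$ for every $k\in\mathbb N$, then for every $k_1$ we have
$$\max_{k\in\mathcal K}|\varphi_f(jk,\xi)|\le e^{-\sigma^2j^2k_1^2/2}.$$
By Lemma 3 and (11), the probability that this happens on $E$ is at most
$$Ce^{-\sigma^2jk_1^2/2}\big(1+\tau_c^{-1}e^{\ell^2(k_1+N)^2/2}\big).$$
Since $\sigma^2j>\ell^2$, the bound tends to zero as $k_1\to\infty$. The probability is therefore zero. This proves the claim and Theorem 2.

For Corollary 1, note that only finitely many tests are run. By Theorem 1, each false report has probability at most $1/n$. For each ancestor pair, Theorem 2 provides a fixed $(\omega,\xi)$ at which (4) fails, and this point belongs to $\Gamma$ for all large $n$. At that point $\hat\varphi\to\varphi$ in probability by Lemma 1(a), while $z_n\to0$. ∎

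### Proof of Theorem 3(a) and Proposition 2

We apply the lemmas with $X_{c,t_0}=Y$. By taking $K$ large, we can make $\Pr(f\notin\mathcal F)$ arbitrarily small, uniformly over $\tau\le1$. It therefore suffices to show, for fixed $\mathcal F$, that the probability that $f\in\mathcal F$ and the edge is missed tends to zero. Write $L=\log(1/\tau)$.

*Step 1: the coefficient $\mu$ is bounded below.* We have $Y=f_b(\mathcal P(Y))+\sigma_b\epsilon$, with $\epsilon$ independent of $\mathcal P(Y)$. Gaussian integration by parts gives
$$\mu(f)=(\mathrm i\xi/2)^j\;\mathbb E_f\big[w(S)^je^{\mathrm i\xi Y}\big].$$
Take $x_0=0$. By the moment bound in Lemma 1(a), there is $c_0>0$ with $\mathbb E_fw(S)^j\ge2c_0$ throughout $\mathcal F$. The same bound gives $\mathbb E_f|e^{\mathrm i\xi Y}-1|\le C|\xi|$. For any fixed $j$ and $R$, we can therefore choose an integer $q$ and $\delta>0$ such that $|\mu(f)|\ge\delta$ on $\mathcal F$ when $\xi=1/q$.

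*Step 2: the envelope is exceeded by a polynomial margin.* Let $j$ attain the minimum in (5), with $\lambda=\ell^2/(2\sigma^2)$. Choose $\lambda<\lambda'<\lambda''<j$ such that
$$\frac{j^2}{j-\lambda''}<\kappa+\frac\varepsilon4.$$
By (11), for large $R$ we have $\|u_k\|_{\mathcal H}\le Ce^{\lambda'\sigma^2k^2/2}$. Set
$$k_1=\Bigg\lceil\sqrt{\frac{2L}{\sigma^2(j-\lambda'')}}\Bigg\rceil,\qquad\eta=2e^{-\sigma^2j^2k_1^2/2}.$$
The bound in Lemma 3 becomes
$$\exp\Big(L-\frac{j-\lambda'}{j-\lambda''}\,L+O(\sqrt L)\Big),$$
which tends to zero. Thus, outside an event of vanishing probability, $f\in\mathcal F$ implies that some $k\in\mathcal K$ satisfies
$$|\varphi_f(jk,1/q)|>\eta\ge e^{-\sigma^2(jk)^2/2}+\eta/2. \tag{12}$$
Moreover, $\eta=\tau^{j^2/(j-\lambda'')+o(1)}\ge\tau^{\kappa+\varepsilon/4}$ for small $\tau$.

*Step 3: the test detects this margin.* If $n\ge\tau^{-2\kappa-\varepsilon}$, then
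$$n\eta^2/\log\log n\to\infty. \tag{13}$$
Also $jk=O(\sqrt{\log n})$, so $(jk,1/q)\in\Gamma$ for small $\tau$. By (13), eventually $z_n\le\eta/4$. The frequency in (12) depends on $g$ but not on the data. Conditionally on $g$, Lemma 1(a) and Chebyshev's inequality give
$$\Pr\big(|\hat\varphi(jk,1/q)-\varphi_f(jk,1/q)|>\eta/4\big)\le\frac{C}{n\eta^2}\to0.$$
Together with (12), this proves Theorem 3(a).

For Proposition 2, the bound (10) gives $\|u_k\|_{\mathcal H}\le Ck^{p/2}$. Take
$$j=1,\qquad k_1=\lceil2\sqrt L/\sigma\rceil,\qquad\eta=\tau L^{-(p+1)/4}.$$
The bound in Lemma 3 is then $O(L^{-1/4})$. For $k\ge k_1$ and small $\tau$, the envelope is at most $\tau^2\le\eta/2$, so (12) holds outside an event of vanishing probability. Condition (13) holds when $n\ge\tau^{-2}L^{p/2+1}$, and Step 3 applies unchanged. ∎

### Proof of Theorem 3(b)

By rescaling, assume that $\sigma=1$, so that $\ell^2=2\lambda$. Let $p_v$ denote the $N(0,v^2)$ density. Choose $\kappa'\in(0,\kappa)$ with $2\kappa'>2\kappa-\varepsilon$, and put $\Delta=1-\kappa'/\kappa$. By (5), $(1-\lambda/j)_+\le j/\kappa$ for every integer $j\ge1$. Hence
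$$j-\kappa'(1-\lambda/j)_+\ge\Delta\qquad\text{for all }j\ge1. \tag{14}$$
Choose $A>0$ so large that $v^2=1+A^{-2}$ satisfies $\kappa'(v^2-1)\le\Delta/2$.

*Step 1: the causal system.* Let $H$ and $H'$ be hidden standard Gaussian white noise series, and let
$$X_{a,t}=AH_{t-1}+\epsilon_{a,t},\qquad X_{b,t}=\tau g(X_{a,t-s})+H'_{t-1}+\epsilon_{b,t}. \tag{15}$$
The base system, with $\tau=0$, is linear. It is stable, as we see by giving the observed series sufficiently large weights in (2).

Given $g$, the pairs $(V,Y)=(X_{a,t-s},X_{b,t})$ are independent and identically distributed over $t$. The conditional density of $Y^\circ=Y-\epsilon_{b,t}$ given $V=x$ is $p_1(y)Q(x,y)$, where
$$Q(x,y)=e^{\tau g(x)y-\tau^2g(x)^2/2}=\sum_{j\ge0}\frac{\tau^jg(x)^j\,\mathrm{He}_j(y)}{j!}.$$
Define the hidden variable
$$D=(A+A^{-1})H_{t-s-1}.$$
Its conditional law given $V=x$ is $N(x,v^2)$. We will imitate $Q$ by letting $Y^\circ$ depend on $D$ in place of $V$.

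Below, $\|\cdot\|_2$ denotes the $L^2$ norm over $g$ and an independent $y\sim N(0,1)$, at a fixed $x$. By stationarity of $g$, none of the norms depends on $x$.

*Step 2: deconvolving the low frequencies.* Expanding $g^j$ in Hermite polynomials shows that $\mathbb E[g(x)^jg(0)^j]$ is a nonnegative combination of the functions $e^{-lx^2/(2\ell^2)}$, for integers $0\le l\le j$. Its spectral measure $F_j$ is the same combination of the laws $N(0,l/\ell^2)$. Therefore
$$F_j(|\omega|\ge z)\le C_je^{-\lambda z^2/j}\qquad(z\ge0). \tag{16}$$

Let $J=\lceil\kappa\rceil$ and $\Omega=\sqrt{2\kappa'\log(1/\tau)}$. Take a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-\Omega,\Omega]$ and zero outside $[-\Omega-1,\Omega+1]$. Let $h_j$ be the convolution of $g^j$ with the Schwartz function whose Fourier transform is $\chi(\omega)e^{v^2\omega^2/2}$. Define
$$\psi(x,y)=\sum_{j=1}^J\frac{\tau^jh_j(x)\,\mathrm{He}_j(y)}{j!}.$$

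We first show that $\psi$ is small. Splitting the frequency range into unit intervals and using (16) gives
$$\tau^{2j}\,\mathbb Eh_j(x)^2=\tau^{2j}\int\chi^2e^{v^2\omega^2}dF_j\le\tau^{2j}\exp\big\{(v^2-\lambda/j)_+\,\Omega^2+O(\Omega)\big\}\le\tau^{\Delta-o(1)}.$$
The last inequality uses (14) and the choice of $v$. Thus, for small $\tau$,
$$\|\psi\|_2^2\le\tau^{\Delta/2}. \tag{17}$$

We next show that $1+\psi*p_v$ approximates $Q$, where the convolution acts on $x$. By (16) and (14),
$$\tau^{2j}\,\mathbb E\big(g^j-h_j*p_v\big)(x)^2=\tau^{2j}\int(1-\chi)^2dF_j\le C\tau^{2j+2\lambda\kappa'/j}\le C\tau^{2\kappa'}.$$
The terms of $Q$ with $j>J$ have total squared norm
$$\sum_{j>J}\frac{\tau^{2j}\,\mathbb Eg(x)^{2j}}{j!}\le\sum_{j>J}(2\tau^2)^j\le C\tau^{2\kappa'}.$$
Consequently,
$$\|Q-1-\psi*p_v\|_2^2\le C\tau^{2\kappa'}. \tag{18}$$

*Step 3: obtaining a probability density.* The function $1+\psi$ may be negative, so we truncate and recentre it. Put
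$$\tilde\psi(x,y)=\psi(x,y)\mathbf 1\{|\psi(x,y)|\le\tfrac14\}-\int\psi(x,y')\mathbf 1\{|\psi(x,y')|\le\tfrac14\}\,p_1(y')\,dy'.$$
Then $|\tilde\psi|\le1/2$, and $p_1(y)\{1+\tilde\psi(x,y)\}$ is a probability density in $y$ for every $x$.

Since $\int\psi\,p_1\,dy=0$, the difference $\psi-\tilde\psi$ equals $\psi\mathbf 1\{|\psi|>1/4\}$ centred in $y$. Also, $\psi(x,y)$ lies in the closure of the polynomials of degree at most $2J$ in the Gaussian variables $(g,y)$. Hypercontractivity and (17) give, for each $d\ge2$,
$$\|\psi-\tilde\psi\|_2^2\le\mathbb E\big[\psi^2\mathbf 1\{|\psi|>\tfrac14\}\big]\le4^{d-2}\,\mathbb E|\psi|^d\le C_d\,\tau^{d\Delta/4}.$$
Choose $d$ with $d\Delta/4\ge2\kappa'$. By Minkowski's inequality and stationarity, convolution with $p_v$ does not increase this norm. Combining this with (18), the function $Q_0=1+\tilde\psi*p_v$ satisfies
$$Q_0\ge\tfrac12,\qquad\|Q-Q_0\|_2^2\le C\tau^{2\kappa'}. \tag{19}$$

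*Step 4: the confounded system.* Let $G(x,\cdot)$ be the increasing map that transports $N(0,1)$ to the density $p_1(y)\{1+\tilde\psi(x,y)\}$. The density ratio lies between $1/2$ and $3/2$, so $|G(x,y)|\le|y|+C$. Replace the second equation of (15) by
$$X_{b,t}=G\big((A+A^{-1})H_{t-s-1},\,H'_{t-1}\big)+\epsilon_{b,t}. \tag{20}$$
This is a stable system of the form (1), with two hidden series and unit innovations. It has no directed path from series $a$ to series $b$. Its pairs $(V,Y)$ are again independent and identically distributed, and $V$ has the same law as before. Since $D$ given $V=x$ is $N(x,v^2)$, the conditional density of $Y^\circ$ given $V=x$ is $p_1(y)Q_0(x,y)$.

*Step 5: the two systems cannot be distinguished.* Let $P_g$ and $P_g^0$ be the laws of one pair under (15) and (20), respectively. The Kullback–Leibler divergence is at most the chi-squared divergence, and adding the independent noise $\epsilon_{b,t}$ cannot increase it. By (19),
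$$\mathbb E_g\,\mathrm{KL}(P_g\,\|\,P_g^0)\le\mathbb E_g\,\mathbb E_V\int\frac{\{Q(V,y)-Q_0(V,y)\}^2}{Q_0(V,y)}\,p_1(y)\,dy\le C\tau^{2\kappa'}.$$

The observations at times $1,\dots,n$ are a function of $n+s$ independent pairs. For almost every $g$, the test reports the relation with probability at most $\alpha$ under (20), even if it has been given $g$. By Pinsker's and Jensen's inequalities, its power under (15) is at most
$$\alpha+C\sqrt{(n+s)\,\tau^{2\kappa'}}.$$
Since $2\kappa'>2\kappa-\varepsilon$, this is $\alpha+o(1)$ whenever $n\le\tau^{-2\kappa+\varepsilon}$. ∎
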